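\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\nys}{Nystr\"{o}m}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Matrix Completion at the Accuracy of the \nys\ Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel matrix that is too large to form can be approximated from a sample of
its columns, as in the \nys\ method, or from a sample of its entries, as in
matrix completion. For low-rank matrices both approaches are governed by
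coherence. For full-rank matrices, the known guarantees for entries are much
weaker than those for columns. We show that, for every positive semidefinite
matrix, the diagonal and $O(l\log^2 n)$ uniformly random entries per row achieve
the accuracy of the regularized \nys\ method with $l$ columns, in all entries at
once. No assumption is made on the rank, coherence, eigengaps or condition
number, and the estimator computes its own error bars. In particular, if the top
$k$ eigenvectors are incoherent, then $O_\eps(nk\log^2 n)$ entries give an error
at most $1+\eps$ times that of the rank-$k$ truncated SVD, both in the entrywise
maximum norm and in the nuclear norm. We complement these results with a lower
bound that also holds for every matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Kernel methods work with an $n\times n$ symmetric positive semidefinite (SPSD)
matrix $G$ of which, for large $n$, only a small part can be evaluated. If we
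may choose that part, the \nys\ method \citep{WS01} builds an accurate
approximation from a few whole columns. If the available similarities are
scattered at random, no whole column is seen and we face a matrix completion
problem \citep{CR09}.

\citet{TR10} connected the two problems. They showed that coherence, the
parameter that controls matrix completion, also controls the \nys\ method: a
matrix of rank $r$ and coherence $\mu$ is recovered exactly from
$O(\mu^2r\log r)$ uniformly sampled columns. They left open the extension to
full-rank matrices, which is the usual case for kernels, and the problem of
estimating coherence from a sample. For column sampling the full-rank case is
now well understood \citep{GM16}. The relevant quantity is the largest ridge
leverage score \citep{Bach13,AM15,MM17}, and the resulting bounds need neither
an eigengap nor a condition number.

For entry sampling, a comparable understanding exists when the rank is exactly
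low, where the optimal order $\mu^2nr\log n$ has recently been attained
(\citealp{Yan26}; see also \citealp{Hariri26}). A full-rank matrix is usually
treated as a low-rank matrix plus noise, and the bounds then amplify the noise.
In the Frobenius norm, the factor is at least $\sqrt n$ in \citet{CP10} and
grows with the inverse sampling rate in \citet{ZYJZ19}. \citet{KLLST23} reduce
it to $r^{1.5+o(1)}$, using about $nr^{2+o(1)}$ entries of an incoherent matrix,
and avoid it on a submatrix with $99\%$ of the rows and columns. Sharp entrywise
bounds, such as those of \citet{CCFMY20}, assume independent random noise that
lies well below the smallest signal eigenvalue. The tail of a kernel matrix is
not random, and no gap separates it from the signal. Finally, the sparsified
kernel matrices of \citet{AMS02} have an error that does not improve with
spectral decay, while the relative-error algorithm of \citet{MW17} chooses its
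entries adaptively.

A second difficulty is that one coherence parameter cannot describe every
matrix. Append to a well-behaved dataset a single long vector orthogonal to all
the others. The coherence becomes maximal, although almost every entry is as
easy to predict as before. We therefore give each point its own ridge parameter
$\lambda_i$, and take these parameters as small as possible subject to all ridge
leverage scores being at most a level $q$. This minimal choice exists for every
SPSD matrix.

Our main result, Theorem~\ref{thm:main}, is that the diagonal and a random
$O_\eps(q\log^2n)$ fraction of the other entries yield an SPSD estimate
$\widehat G$ with
\begin{equation}
\label{eq:intro}
|G_{ij}-\widehat G_{ij}|\le(1+\eps)\,q\sqrt{\lambda_i\lambda_j}
\qquad\text{for all } i,j .
\end{equation}
The estimator is not told the $\lambda_i$. It estimates them along with $G$.
Up to an arbitrarily small additive tolerance, which does not affect the number
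of samples, this has the following consequences.
\begin{itemize}
\item If the top $k$ eigenvectors have coherence $\mu$, then
$O_\eps(\mu^2k\log^2n)$ entries per row give
$\norm{G-\widehat G}\le(1+\eps)\norm{G-G_k}$ in both the maximum norm and the
nuclear norm, where $G_k$ is the truncated SVD. To our knowledge, no bound with
a factor independent of $k$ and $n$ was known in either norm for uniformly
sampled entries.
\item If the regularized \nys\ method with $l$ columns has entrywise error at
most its regularization level, then $O_\eps(l\log^2n)$ entries per row reach
$1+\eps$ times that level.
\item For an arbitrary $G$, the same number of entries matches the entrywise
error bound of \emph{every} choice of $l$ columns on $99\%$ of the points.
\end{itemize}
Conversely, for every $G$, sampling at a rate well below $q$ leaves most entries
ambiguous by the amount in \eqref{eq:intro}.

The estimator applies the regularized \nys\ formula repeatedly, with both of its
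factors estimated from scattered entries. Several ingredients come from earlier
work. Stagewise completion with fresh samples appears in \citet{HW14},
\citet{JN15}, \citet{KLLST23} and \citet{CLY26}. Reweighting rows to cap their
leverage scores is due to \citet{CLMMPS15}, and repeated halving of a ridge
parameter is used by \citet{KLMMS14}. Our first estimate is the
maximum-determinant completion \citep{Dempster72}, which we analyze by the
golfing scheme of \citet{Gross11} with the norms of \citet{Chen15}. The new
ingredients are a refinement step whose error does not grow with the rank, and
a way to tune the $n$ ridge parameters from the observed entries alone.

Section~\ref{sec:prelim} contains the definitions and a sampling lemma.
Section~\ref{sec:bounds} constructs the estimator and proves the main theorem.
Section~\ref{sec:compare} derives the three consequences above and the lower
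bounds.

\section{Preliminaries}
\label{sec:prelim}
Let $n\ge2$ and write $G=X^\top X$, where $X$ has columns $x_1,\dots,x_n$. Let
$V_k\in\Rset^{n\times k}$ hold orthonormal eigenvectors for the $k$ largest
eigenvalues of $G$, and let $G_k=V_kV_k^\top G$. We write $\norm{\cdot}_2$,
$\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear
norms, $\norm{\cdot}_{\max}$ for the largest absolute entry, and $\norm{\cdot}$
for the Euclidean norm of a vector. The symbol $\preceq$ is the semidefinite
order, $e_i$ is the $i$th standard basis vector, and $c_1,c_2,\dots$ are
sufficiently large absolute constants. Throughout we fix a level $q\in[1/n,1]$
and a tolerance $\gamma>0$. No sample size below depends on $\gamma$.

\subsection{\nys\ method}
Given indices $i_1,\dots,i_l$, let $C$ be the corresponding $n\times l$ matrix
of columns of $G$ and let $W=(G_{i_si_t})_{s,t\le l}$. The \nys\ approximation is
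\begin{equation}
\label{eq:nys}
\widetilde G=CW^+C^\top=X^\top\Pi X,
\end{equation}
where $\Pi$ projects onto the span of $x_{i_1},\dots,x_{i_l}$. The residual
$R=G-\widetilde G$ is SPSD, so the error in entry $(i,j)$ is at most
$\sqrt{R_{ii}R_{jj}}$. For $D=\diag(d_1,\dots,d_n)\succ0$, the
\emph{regularized} \nys\ approximation is
\begin{equation}
\label{eq:regnys}
\widetilde G_D=C\big(W+\diag(d_{i_1},\dots,d_{i_l})\big)^{-1}C^\top .
\end{equation}

\subsection{Coherence}
As in \citet{TR10}, the coherence of $V_k$ is
$\mu(V_k)=\sqrt n\,\norm{V_k}_{\max}$. We use it only through the inequality
$(V_kV_k^\top)_{ii}\le\mu^2(V_k)k/n$. The following notion takes its place for
general matrices.

\begin{definition}[Admissible ridge]
A \emph{ridge} is a matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succeq\gamma I$.
Its \emph{residual} is
\[
M_G(\Lambda)=G-G(G+\Lambda)^{-1}G .
\]
The ridge is \emph{$q$-admissible} for $G$ if $M_G(\Lambda)_{ii}\le q\lambda_i$
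for every $i$.
\end{definition}
We omit the reference to $G$ when the target matrix is meant. The ratio
$M(\Lambda)_{ii}/\lambda_i=[G(G+\Lambda)^{-1}]_{ii}$ is the usual ridge leverage
score when $\Lambda=\lambda I$. Minimizing a quadratic gives
\begin{equation}
\label{eq:var}
z^\top M_G(\Lambda)z=\min_{a\in\Rset^n}\ (z-a)^\top G(z-a)+a^\top\Lambda a .
\end{equation}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $0\preceq M_G(\Lambda)\preceq G$ and
$M_G(\Lambda)\preceq\Lambda$. The residual is nondecreasing in $G$ and in
$\Lambda$. For $t\ge1$,
$M_G(t\Lambda)\preceq M_{tG}(t\Lambda)=tM_G(\Lambda)$. In particular, $t\Lambda$
is $q$-admissible whenever $\Lambda$ is.
\item[(b)] For every $q>0$ there is a $q$-admissible ridge $\Lambda^*(q)$ such
that $\Lambda^*(q)\preceq\Lambda$ for every $q$-admissible ridge $\Lambda$. Each
of its diagonal entries satisfies $\lambda_i^*=\gamma$ or
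$M(\Lambda^*(q))_{ii}=q\lambda_i^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:var}. For (b), the set of $q$-admissible ridges
is closed, and it contains the ridge with $\lambda_i=\max(\gamma,G_{ii}/q)$. It
therefore has an element of smallest trace. By monotonicity, the entrywise
minimum of two $q$-admissible ridges is $q$-admissible, so this element lies
below all the others. If both equalities failed at some $i$, a small decrease of
$\lambda_i^*$ would preserve admissibility, again by monotonicity.
\end{proof}

We measure errors in a norm modeled on the two properties of an admissible
residual, namely that it lies below $\Lambda$ and has diagonal below $q\Lambda$.

\begin{definition}[Envelope norm]
An \emph{envelope} of a symmetric matrix $\Delta$ is a matrix $E$ with
$-E\preceq\Delta\preceq E$. We let $\norm{\Delta}_\Lambda$ be the smallest $t$
for which $\Delta$ has an envelope with $E\preceq t\Lambda$ and
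$E_{ii}\le tq\lambda_i$ for all $i$.
\end{definition}
Envelopes add, so the triangle inequality holds. An envelope is SPSD, and
$\Delta=E^{1/2}UE^{1/2}$ for some $U$ with $\norm U_2\le1$. Hence
\begin{equation}
\label{eq:env}
|\Delta_{ij}|\le\sqrt{E_{ii}E_{jj}},\qquad
\norm{\Delta e_i}^2\le\norm E_2E_{ii},\qquad
\norm\Delta_*\le\tr E .
\end{equation}
To \emph{normalize by $\Lambda$} means to multiply all matrices on both sides by
$\Lambda^{-1/2}$. This turns $\Lambda$ into $I$, the norm $\norm\cdot_\Lambda$
into $\norm\cdot_I$, and the residual into
\[
K=G(G+I)^{-1},
\]
where $G$ now denotes the normalized matrix. The ridge is $q$-admissible exactly
when $K_{ii}\le q$ for all $i$.

\subsection{Entry sampling}
A \emph{sample of rate $p$} reveals the diagonal of $G$ and, independently with
probability $p$ for each $i<j$, the entry $G_{ij}=G_{ji}$. Such a sample can be
split into independent samples of any rates $p_1,\dots,p_m$ with
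$\sum_sp_s\le p$. Indeed, we thin it to rate $1-\prod_s(1-p_s)$ and give each
remaining pair a membership pattern drawn from the product distribution
conditioned on being nonempty.

For a symmetric matrix $\Delta$, let $\cS\Delta$ keep the diagonal, multiply the
revealed off-diagonal entries by $1/p$, and set the others to zero. This
operator commutes with normalization. We control it with the matrix Bernstein
inequality.

\begin{theorem}[\citealp{Tropp12}, Thm.~1.6]
\label{thm:bern}
Let $Q_s$ be finitely many independent centered random $n_1\times n_2$ matrices
with $\norm{Q_s}_2\le b$. If $\sum_s\Ex Q_sQ_s^\top$ and
$\sum_s\Ex Q_s^\top Q_s$ have spectral norm at most $v$, then for all $t>0$,
\[
\Pr\Big(\Big\|\sum_sQ_s\Big\|_2\ge t\Big)\le(n_1+n_2)
\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
\end{theorem}

Define
\[
w(\Delta)=\max\Big(\frac{\norm\Delta_{\max}}q,\
\max_i\frac{\norm{\Delta e_i}}{\sqrt q}\Big).
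\]
For symmetric $\Delta$, \eqref{eq:env} gives $w(\Delta)\le\norm\Delta_I$.

\begin{lemma}
\label{lem:sample}
Fix a symmetric matrix $\Delta$, a matrix $A\in\Rset^{n\times n}$ whose columns
have norm at most $a$, and $\eta\in(0,1]$. If $p\ge c_1\eta^{-2}q\log n$, then
with probability at least $1-n^{-20}$ the matrix $N=\cS\Delta-\Delta$ satisfies
\[
\norm N_2\le\eta\,w(\Delta)\qquad\text{and}\qquad
\max_i\norm{ANe_i}\le\eta\,a\,w(\Delta).
\]
\end{lemma}
\begin{proof}
By homogeneity assume $w(\Delta)=a=1$. Let $\xi_{ij}$ indicate the revealed
pairs. Then
\[
N=\sum_{i<j}\Big(\frac{\xi_{ij}}p-1\Big)\Delta_{ij}(e_ie_j^\top+e_je_i^\top),
\qquad
ANe_i=\sum_{j\ne i}\Big(\frac{\xi_{ij}}p-1\Big)\Delta_{ij}Ae_j .
\]
Since $|\Delta_{ij}|\le q$ and $\sum_j\Delta_{ij}^2\le q$,
Theorem~\ref{thm:bern} applies to each of these $n+1$ sums with $b=v=q/p$. Each
exceeds $\eta$ in norm with probability at most $2n\exp(-3\eta^2p/(8q))$.
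\end{proof}

\section{Full-rank completion bounds}
\label{sec:bounds}
The estimator maintains an estimate $Z$ and a ridge $\Lambda$ such that
$\Lambda$ is $8q$-admissible and $\norm{G-Z}_\Lambda$ is bounded by a constant.
We first show how to improve such an estimate, then how to find an initial pair,
and finally how to lower the ridge until it is below $\Lambda^*(q)$.

\subsection{Refining an estimate}
Our target is $G-M(\Lambda)=G(G+\Lambda)^{-1}G$, the regularized \nys\
approximation built from all $n$ columns. A spectral-norm estimate of $G$
suffices for the middle factor. The outer factors must be accurate column by
column, and the columns of a sampled matrix are too noisy for this. We therefore
multiply them by a filter $A$ that nearly preserves $G$ and has a small
diagonal.

The procedure $\textsc{Refine}(Z,\Lambda,\alpha)$ takes an accuracy
$\alpha\in(0,1]$ and two fresh samples with operators $\cS_1,\cS_2$. It sets
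$\eta=(\alpha/880)^2$, normalizes by $\Lambda$, and performs three steps.
\begin{enumerate}
\item Form $Y_s=Z+\cS_s(G-Z)$ for $s=1,2$.
\item Find a symmetric matrix $A$, say the one of least Frobenius norm, such that
\begin{equation}
\label{eq:filter}
0\preceq A\preceq I,\qquad \max_iA_{ii}\le8q/\eta,\qquad
\norm{(I-A)Y_1}_2\le2\eta .
\end{equation}
\item Return $Z'=(AY_2)^\top(Y_1+I)^{-1}(AY_2)$, with the normalization undone.
\end{enumerate}
If \eqref{eq:filter} is infeasible or $Y_1+I$ is not positive definite, it
returns zero.

\begin{lemma}
\label{lem:refine}
Fix an $8q$-admissible ridge $\Lambda$ and a symmetric matrix $Z$ with
$\norm{G-Z}_\Lambda\le18$. If both samples have rate at least
$c_2\alpha^{-4}q\log n$, then with probability at least $1-2n^{-20}$ the SPSD
matrix $Z'=\textsc{Refine}(Z,\Lambda,\alpha)$ satisfies
\[
\norm{G-Z'-M(\Lambda)}_\Lambda\le\alpha .
\]
\end{lemma}
\begin{proof}
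After normalization, $K_{ii}\le8q$ and $w(G-Z)\le18$. Write $Y_s=G+N_s$.
Lemma~\ref{lem:sample}, with $\eta/18$ in place of $\eta$, gives
$\norm{N_1}_2\le\eta$.

On this event \eqref{eq:filter} is feasible. Indeed, $K_\eta=G(G+\eta I)^{-1}$
satisfies $0\preceq K_\eta\preceq I$, $K_\eta\preceq K/\eta$ and
$\norm{(I-K_\eta)G}_2\le\eta$. Every solution $A$ of \eqref{eq:filter}, including
$K_\eta$, has $A^2\preceq A$, and so has columns of norm at most
$\sqrt{8q/\eta}$. The chosen $A$ is independent of the second sample. A second
application of Lemma~\ref{lem:sample} therefore gives
\begin{equation}
\label{eq:noise}
\norm{N_2}_2\le\eta,\qquad \norm{AN_2e_i}\le\sqrt{8\eta q}\quad\text{for all }i.
\end{equation}

Next we bound the part of $G$ that the filter removes. By \eqref{eq:filter},
$\norm{(I-A)G}_2\le3\eta$. Since $G=(G+\eta I)K_\eta$, this spectral bound
implies a much smaller bound on each column:
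\begin{equation}
\label{eq:bias}
\norm{(I-A)Ge_i}\le\norm{(I-A)(G+\eta I)}_2\,\norm{K_\eta e_i}
\le4\eta\sqrt{8q/\eta}=4\sqrt{8\eta q}.
\end{equation}

Let $H=Y_1+I$, so that $H\succeq I/2$. Using $(G+I)K=G$, define
\[
F=AY_2-HK=-(I-A)G+AN_2-N_1K .
\]
From \eqref{eq:noise}, \eqref{eq:bias} and $\norm{Ke_i}^2\le K_{ii}\le8q$ we get
\begin{equation}
\label{eq:F}
\norm F_2\le5\eta,\qquad\norm{Fe_i}\le6\sqrt{8\eta q}.
\end{equation}
Now expand $Z'=(HK+F)^\top H^{-1}(HK+F)$. Because $KHK=G-K+KN_1K$,
\[
Z'-(G-K)=KN_1K+(KF+F^\top K)+F^\top H^{-1}F .
\]
The three terms on the right have the envelopes $\eta K^2$,
$\eta^{1/2}K^2+\eta^{-1/2}F^\top F$ and $2F^\top F$. Their sum thus has the
envelope $E=2\eta^{1/2}K^2+3\eta^{-1/2}F^\top F$. By \eqref{eq:F},
\[
\norm E_2\le77\sqrt\eta\le\alpha,\qquad
E_{ii}\le(16+864)\sqrt\eta\,q=\alpha q. \qedhere
\]
\end{proof}

\subsection{Finding a first estimate}
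Each refinement will let us halve the ridge. Starting from $Z=0$, the number of
rounds, and hence of samples, would depend on the ratio of $G$ to
$\Lambda^*(q)$, which is unbounded. We avoid this by starting within a
polynomial factor of the final accuracy. Given a sample, a \emph{completion} of a
matrix is an SPSD matrix that agrees with it on the diagonal and on the revealed
pairs. This notion is invariant under normalization, so the next lemma applies
to a ridge that the estimator does not know.

\begin{lemma}
\label{lem:coarse}
Fix an $8q$-admissible ridge $\Lambda$ and take a sample of rate at least
$c_3q\log^2n$. With probability at least $1-n^{-12}$, every completion $Z$ of
$G+\gamma I$ satisfies
\[
-20n^2\Lambda\preceq Z-G\preceq20n^2\Lambda .
\]
\end{lemma}
\begin{proof}
Normalize by $\Lambda$. Since $\Lambda\succeq\gamma I$, the matrix $G+\gamma I$
becomes a matrix $G'$ with $G\preceq G'\preceq G+I$. Let $P$ project onto the
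span of the eigenvectors of $G$ with eigenvalue at least $1$. Then
$P\preceq2K$, so $\norm{Pe_i}\le4\sqrt q$ and $\norm P_{\max}\le16q$. Write
\[
B^\perp=(I-P)B(I-P),\qquad \cT B=B-B^\perp=PB+BP-PBP .
\]
These are complementary orthogonal projections for the trace inner product.

Split the sample into $J=\lceil\log_4(384n^2)\rceil$ independent samples, each
large enough for Lemma~\ref{lem:sample} with $\eta=1/200$. Let $B_0$ be either
$P$ or one of the matrices $\cT(e_ie_j^\top+e_je_i^\top)/2$. In every case
$\cT B_0=B_0$ and $w(B_0)\le48$. For $s=1,\dots,J$ define
\[
N_s=\cS_sB_{s-1}-B_{s-1},\qquad B_s=-\cT N_s .
\]
Apply Lemma~\ref{lem:sample} with $A=P$, conditionally on the earlier samples.
Outside an event of probability $(n^2+1)Jn^{-20}\le n^{-12}$, for all choices of
$B_0$, $s$ and $j$,
\[
\norm{N_s}_2\le\eta\,w(B_{s-1}),\qquad
\norm{PN_se_j}\le4\eta\sqrt q\,w(B_{s-1}).
\]
Using also $(PN_s)_{ij}=(Pe_i)^\top(PN_se_j)$, we see that each of $PN_s$,
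$N_sP$ and $PN_sP$ has entries at most $16\eta q\,w(B_{s-1})$ in absolute value
and columns of norm at most $4\eta\sqrt q\,w(B_{s-1})$. Hence
$w(B_s)\le48\eta\,w(B_{s-1})\le w(B_{s-1})/4$. It follows that
\[
\sum_s\norm{N_s}_2\le64\eta\le\frac12,\qquad
\norm{B_J}_F\le48n4^{-J}\le\frac1{8n}.
\]

The matrix $\sum_s\cS_sB_{s-1}=B_0-B_J+\sum_sN_s^\perp$ is supported on the
revealed entries, where $\Delta=Z-G'$ vanishes. Taking the inner product with
$\Delta$ gives
\begin{equation}
\label{eq:dual}
|\langle B_0,\Delta\rangle|\le\frac12\norm{\Delta^\perp}_*
+\frac1{8n}\norm{\cT\Delta}_F .
\end{equation}
For $B_0=\cT(e_ie_j^\top+e_je_i^\top)/2$ the left side is $|(\cT\Delta)_{ij}|$.
Since $\norm\cdot_F\le n\norm\cdot_{\max}$, we conclude that
$\norm{\cT\Delta}_F\le n\norm{\Delta^\perp}_*$. For $B_0=P$ the left side is
$|\tr\Delta^\perp|$, because $\tr\Delta=0$. Thus \eqref{eq:dual} gives
$\tr\Delta^\perp\le\frac58\norm{\Delta^\perp}_*$.

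On the other hand, $Z\succeq0$ implies
$\Delta^\perp\succeq-(G')^\perp\succeq-2I$, and so
$\norm{\Delta^\perp}_*\le\tr\Delta^\perp+4n$. Therefore
$\norm{\Delta^\perp}_*\le11n$ and $\norm{Z-G}_2\le11n^2+11n+1\le20n^2$.
\end{proof}

We also need a ridge that describes the error of the first estimate. For this we
use a completion that dominates $G$ up to a factor $n$. Put $\beta=20n^2/q$. The
procedure \textsc{Start} has three steps.
\begin{enumerate}
\item Let $Z_0$ be the completion of $G+\gamma I$ with the largest determinant.
\item Set $\Lambda'=\gamma I$. While some $i$ has
$M_{Z_0}(\Lambda')_{ii}>4q\lambda_i'$, double $\lambda_i'$.
\item Return $Z_0$ and $\Lambda_0=\beta n\Lambda'$.
\end{enumerate}
The loop terminates, because $M_{Z_0}(\Lambda')_{ii}\le G_{ii}+\gamma$.

\begin{lemma}
\label{lem:start}
Given a sample of rate at least $c_3q\log^2n$, with probability at least
$1-n^{-12}$ the ridge $\Lambda_0$ is $8q$-admissible,
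$\norm{G-Z_0}_{\Lambda_0}\le1$, and $\Lambda_0\preceq400n^7\Lambda^*(q)$.
\end{lemma}
\begin{proof}
The completions form a compact convex set containing $G+\gamma I\succ0$, so
$Z_0$ exists and is positive definite. The derivative of $\log\det$ at $Z_0$
vanishes in the direction $G+\gamma I-Z_0$. This says that
$\tr\big(Z_0^{-1}(G+\gamma I)\big)=n$, and hence $G\preceq nZ_0$. The final
$\Lambda'$ is $4q$-admissible for $Z_0$. By Lemma~\ref{lem:basic},
$M_G(n\Lambda')\preceq nM_{Z_0}(\Lambda')$, so $n\Lambda'$ and $\Lambda_0$ are
$4q$-admissible for $G$. In particular $\Lambda^*(8q)\preceq n\Lambda'$.

Apply Lemma~\ref{lem:coarse} to the fixed ridge $\Lambda^*(8q)$. Then $G-Z_0$
has the envelope $20n^2\Lambda^*(8q)\preceq q\Lambda_0$, which proves
$\norm{G-Z_0}_{\Lambda_0}\le1$.

Let $\Lambda^+=\beta\Lambda^*(q)$. Since $\Lambda^*(8q)\preceq\Lambda^*(q)$, the
same envelope gives $Z_0\preceq G+q\Lambda^+$. Normalizing by $\Lambda^+$ and
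using that $t\mapsto t/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, we obtain
\[
M_{Z_0}(\Lambda^+)\preceq M_{G+q\Lambda^+}(\Lambda^+)
\preceq M_G(\Lambda^+)+q\Lambda^+ .
\]
So $\Lambda^+$ is $2q$-admissible for $Z_0$. The inequality
$\Lambda'\preceq\Lambda^+$ holds at the start of the loop. It is preserved,
because $\lambda_i'$ is doubled only when
$4q\lambda_i'<M_{Z_0}(\Lambda')_{ii}\le2q\lambda_i^+$. Hence
$\Lambda_0\preceq\beta^2n\Lambda^*(q)\preceq400n^7\Lambda^*(q)$, where we used
$q\ge1/n$.
\end{proof}

\subsection{Completion bound}
Since the diagonal of $G$ is known, Lemma~\ref{lem:refine} reveals each ridge
leverage score up to an additive $\alpha q$. We use this to lower the ridge at
the points whose scores are small. With $T=\lceil\log_2(400n^7)\rceil$, the full
estimator is as follows. Each call uses fresh samples.
\begin{enumerate}
\item Obtain $(Z_0,\Lambda_0)$ from \textsc{Start}.
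\item For $t=0,\dots,T-1$, let $Z_{t+1}=\textsc{Refine}(Z_t,\Lambda_t,1)$ and
\[
\lambda_{t+1,i}=\begin{cases}
\max(\gamma,\lambda_{t,i}/2)&\text{if }(G-Z_{t+1})_{ii}\le3q\lambda_{t,i},\\
\lambda_{t,i}&\text{otherwise.}
\end{cases}
\]
\item Return $\widehat\Lambda=\Lambda_T$ and
$\widehat G=\textsc{Refine}(Z_T,\Lambda_T,\eps)$.
\end{enumerate}
Apart from elementary linear algebra, this requires one determinant maximization
and $O(\log n)$ semidefinite programs. All are convex, and we take them to be
solved exactly.

\begin{theorem}
\label{thm:main}
Let $G\in\Rset^{n\times n}$ be any SPSD matrix and let $\eps\in(0,1]$. Given a
sample of rate
\begin{equation}
\label{eq:rate}
p\ge c_4\,q\,(\log n+\eps^{-4})\log n,
\end{equation}
with probability at least $1-n^{-10}$ the estimator returns an SPSD matrix
$\widehat G$ and a ridge $\widehat\Lambda$ with
\begin{equation}
\label{eq:main}
\Lambda^*(8q)\preceq\widehat\Lambda\preceq\Lambda^*(q),\qquad
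\norm{G-\widehat G-M(\widehat\Lambda)}_{\widehat\Lambda}\le\eps .
\end{equation}
On this event, simultaneously for every $q$-admissible ridge $\Lambda$,
\begin{gather}
|G_{ij}-\widehat G_{ij}|\le(1+\eps)\,q\sqrt{\lambda_i\lambda_j}
\quad\text{for all }i,j,\label{eq:entry}\\
\norm{G-\widehat G}_*\le(1+\eps)\,q\tr\Lambda,\label{eq:nuc}\\
-\eps\Lambda\preceq G-\widehat G\preceq(1+\eps)\Lambda.\label{eq:spec}
\end{gather}
Moreover, the observable quantities
$\sigma_i^2=G_{ii}-\widehat G_{ii}+2\eps q\widehat\lambda_i$ satisfy
$|G_{ij}-\widehat G_{ij}|\le\sigma_i\sigma_j$ and
$\sigma_i^2\le(1+3\eps)q\lambda_i$ for all $i,j$.
\end{theorem}
\begin{proof}
The rate \eqref{eq:rate} covers the samples needed by Lemma~\ref{lem:start} and
by $T+1$ applications of Lemma~\ref{lem:refine}. We apply the latter
conditionally on the earlier samples. The total failure probability is at most
$n^{-12}+2(T+1)n^{-20}\le n^{-10}$. Writing $\Lambda^*=\Lambda^*(q)$, we show by
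induction on $t\le T$ that
\begin{equation}
\label{eq:inv}
\Lambda_t\text{ is $8q$-admissible},\qquad
\norm{G-Z_t}_{\Lambda_t}\le18,\qquad
\Lambda_t\preceq2^{T-t}\Lambda^* .
\end{equation}
The case $t=0$ is Lemma~\ref{lem:start}. Assume \eqref{eq:inv} for some $t<T$.
Then $\Lambda_t/2\preceq\Lambda_{t+1}\preceq\Lambda_t$, and
Lemma~\ref{lem:refine} gives $\norm{G-Z_{t+1}-M(\Lambda_t)}_{\Lambda_t}\le1$. In
particular,
\begin{equation}
\label{eq:test}
\big|(G-Z_{t+1})_{ii}-M(\Lambda_t)_{ii}\big|\le q\lambda_{t,i}.
\end{equation}

If $i$ passes the test in step 2, then
$M(\Lambda_t)_{ii}\le4q\lambda_{t,i}\le8q\lambda_{t+1,i}$. If it fails, then
$M(\Lambda_t)_{ii}\le8q\lambda_{t,i}=8q\lambda_{t+1,i}$. Since
$M(\Lambda_{t+1})\preceq M(\Lambda_t)$, the new ridge is $8q$-admissible.

The matrix $M(\Lambda_t)$ is its own envelope, so
$\norm{M(\Lambda_t)}_{\Lambda_t}\le8$. Hence
$\norm{G-Z_{t+1}}_{\Lambda_{t+1}}\le2\norm{G-Z_{t+1}}_{\Lambda_t}\le18$.

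For the third claim let $\rho=2^{T-t}\ge2$. Only indices with
$\lambda_{t,i}>\rho\lambda_i^*/2$ need attention. For these,
Lemma~\ref{lem:basic} gives
\[
M(\Lambda_t)_{ii}\le M(\rho\Lambda^*)_{ii}\le\rho q\lambda_i^*<2q\lambda_{t,i}.
\]
By \eqref{eq:test} they pass the test, and so
$\lambda_{t+1,i}=\max(\gamma,\lambda_{t,i}/2)\le\rho\lambda_i^*/2$. This
completes the induction. The case $t=T$ and a last application of
Lemma~\ref{lem:refine} prove \eqref{eq:main}.

Let $E$ be the envelope provided by \eqref{eq:main}, so that
\[
-E\preceq G-\widehat G\preceq M(\widehat\Lambda)+E .
\]
If $\Lambda$ is $q$-admissible, then $\widehat\Lambda\preceq\Lambda$. Thus
$M(\widehat\Lambda)\preceq M(\Lambda)\preceq\Lambda$ and $E\preceq\eps\Lambda$,
which gives \eqref{eq:spec}. Also, $M(\widehat\Lambda)+E$ is an envelope of
$G-\widehat G$ whose $i$th diagonal entry is at most $(1+\eps)q\lambda_i$, so
\eqref{eq:env} gives \eqref{eq:entry} and \eqref{eq:nuc}. Finally,
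$(G-\widehat G)_{ii}$ differs from $M(\widehat\Lambda)_{ii}$ by at most
$E_{ii}\le\eps q\widehat\lambda_i$. Therefore
$(M(\widehat\Lambda)+E)_{ii}\le\sigma_i^2\le(1+3\eps)q\lambda_i$, and the last
claim follows from \eqref{eq:env}.
\end{proof}

\section{Comparison with the \nys\ method}
\label{sec:compare}
Every admissible ridge gives a guarantee for the same estimator. In this section
we exhibit such ridges in three settings and then turn to lower bounds. Each
corollary holds with probability at least $1-n^{-10}$, and we abbreviate
$\kappa_\eps=(\log n+\eps^{-4})\log n$. The expected number of off-diagonal
entries revealed in a row is $(n-1)p$.

\subsection{Low-coherence matrices}
We begin with the coherence hypothesis of \citet{TR10}. Nothing is assumed about
the eigenvalues or about the remaining eigenvectors.

\begin{corollary}
\label{cor:coh}
Let $q=4\mu^2(V_k)k/(\eps n)$. If
$np\ge c_5\,\eps^{-1}\kappa_\eps\,\mu^2(V_k)\,k$, then the estimator, run with
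accuracy $\eps/4$, satisfies
\begin{align*}
\norm{G-\widehat G}_{\max}&\le(1+\eps)\big(\norm{G-G_k}_{\max}+\gamma\big),\\
\norm{G-\widehat G}_*&\le(1+\eps)\big(\norm{G-G_k}_*+n\gamma\big).
\end{align*}
\end{corollary}
\begin{proof}
Let $P=V_kV_k^\top$, $B_{ij}=P_{ij}^2/q$ and $u_i=(G-G_k)_{ii}+\gamma$. The
matrix $B$ is symmetric and nonnegative, with row sums $P_{ii}/q\le\eps/4$. The
vector $s=\sum_{m\ge0}B^mu$ therefore satisfies $s=u+Bs$, and its $\ell_1$ and
$\ell_\infty$ norms are at most $(1-\eps/4)^{-1}$ times those of $u$. Put
$\lambda_i=s_i/q\ge\gamma$. Taking $z=e_i$ and $a=Pe_i$ in \eqref{eq:var},
\[
M(\Lambda)_{ii}\le(G-G_k)_{ii}+\sum_jP_{ij}^2\lambda_j\le u_i+(Bs)_i=q\lambda_i .
\]
So $\Lambda$ is $q$-admissible. Since $G-G_k$ is SPSD, its maximum norm is its
largest diagonal entry and its nuclear norm is its trace. The claims follow from
\eqref{eq:entry}, \eqref{eq:nuc} and $(1+\eps/4)/(1-\eps/4)\le1+\eps$.
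\end{proof}

\subsection{The regularized \nys\ method}
For $\lambda\ge\gamma$, the scalar ridge $\lambda I$ is $q$-admissible exactly
when the maximal marginal degrees of freedom of \citet{Bach13},
$n\max_i[G(G+\lambda I)^{-1}]_{ii}$, are at most $nq$. This is the standard
condition under which $O(nq\log n)$ uniform columns give spectral error at most
$\lambda$ \citep{AM15,MM17}. By \eqref{eq:spec}, $O(nq\kappa_\eps)$ uniform
entries per row give spectral error at most $(1+\eps)\lambda$. We can also start
from the performance of the \nys\ method itself, with no structural hypothesis.

\begin{corollary}
\label{cor:nys}
Let $\widetilde G_D$ be built from $l\le n$ columns sampled uniformly with
replacement, where $D\succeq\gamma I$. Suppose that
$\Ex(G-\widetilde G_D)_{ii}\le d_i$ for all $i$. If $q=l/n$ and
$np\ge c_4\kappa_\eps l$, then
\[
|G_{ij}-\widehat G_{ij}|\le(1+\eps)\sqrt{d_id_j}\qquad\text{for all }i,j.
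\]
\end{corollary}
\begin{proof}
By \eqref{eq:regnys}, the Woodbury identity and the operator convexity of the
inverse,
\[
\Ex(G-\widetilde G_D)
=\Ex\,X^\top\Big(I+\sum_{s=1}^l\frac{x_{i_s}x_{i_s}^\top}{d_{i_s}}\Big)^{-1}X
\succeq X^\top\big(I+qXD^{-1}X^\top\big)^{-1}X=M(D/q).
\]
Hence $D/q$ is $q$-admissible, and \eqref{eq:entry} applies.
\end{proof}

\subsection{Arbitrary matrices and arbitrary columns}
We now compare with any matrix $L$ of rank at most $l$ such that
$0\preceq L\preceq G$. This includes $G_l$, and by \eqref{eq:nys} it includes
the unregularized \nys\ approximation from any $l$ columns, however they are
chosen.

\begin{lemma}
\label{lem:most}
Let $L$ be as above, $R=G-L$, $\Lambda^*=\Lambda^*(q)$ and $\eps\in(0,1)$. All
but at most $l/(\eps q)$ indices $i$ satisfy
$(1-\eps)q\lambda_i^*\le R_{ii}+\gamma$.
\end{lemma}
\begin{proof}
Normalize by $\Lambda^*$. The matrix
\[
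H=(I+R)^{-1}-(I+G)^{-1}=(I+R)^{-1}L(I+G)^{-1}
\]
has rank at most $l$ and satisfies $0\preceq H\preceq I$. So $\tr H\le l$, and
at most $l/(\eps q)$ indices have $H_{ii}>\eps q$. Let $i$ be any other index.
If $\lambda_i^*=\gamma$, the claim is immediate. Otherwise $K_{ii}=q$ by
Lemma~\ref{lem:basic}(b). Since $K=R(I+R)^{-1}+H\preceq R+H$, we get
$(1-\eps)q\le R_{ii}$. Undoing the normalization completes the proof.
\end{proof}

\begin{corollary}
\label{cor:most}
Let $G$ be any SPSD matrix, $\delta\in(0,1)$ and $q=4l/(\eps\delta n)$. If
$np\ge c_5(\eps\delta)^{-1}\kappa_\eps l$, then the estimator, run with accuracy
$\eps/4$, has the following property. For every $L$ of rank at most $l$ with
$0\preceq L\preceq G$, there is a set of at least $(1-\delta)n$ indices such
that, with $R=G-L$,
\[
|G_{ij}-\widehat G_{ij}|\le(1+\eps)\sqrt{(R_{ii}+\gamma)(R_{jj}+\gamma)}
\]
for all $i,j$ in that set.
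\end{corollary}
\begin{proof}
Combine \eqref{eq:entry} for $\Lambda^*(q)$ with Lemma~\ref{lem:most}, both with
$\eps/4$ in place of $\eps$.
\end{proof}

\subsection{Lower bounds}
The \nys\ residual also limits what a sample of entries can determine. The next
result concerns the set of SPSD matrices consistent with the sample. It cannot
concern the error of every estimator at one fixed $G$, since an estimator may
simply guess $G$.

\begin{theorem}
\label{thm:lower}
Let $G$ be any SPSD matrix, $\eps\in(0,1)$, $\Lambda^*=\Lambda^*(q)$ and
$u_i=\max\big(0,(1-\eps)q\lambda_i^*-\gamma\big)$. Take a sample of rate $p$ and
an independent uniformly random ordered pair $i\ne j$. With probability at least
$1-3p/(\eps q)$, there are two completions of $G$ whose $(i,j)$ entries differ
by at least $2\sqrt{u_iu_j}$.
\end{theorem}
\begin{proof}
Let $S$ consist of the indices $s\ne i$ for which $G_{is}$ is revealed, together
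with $i$ itself with probability $p$, independently. Then $S$ contains each
index independently with probability $p$, and it is independent of $(i,j)$. Let
$R$ be the residual of the \nys\ approximation from the columns in $S$. The
exceptional set of Lemma~\ref{lem:most} has expected size at most
$np/(\eps q)$. So with probability at least $1-p-2p/(\eps q)$ we have
$i\notin S$, $R_{ii}\ge u_i$ and $R_{jj}\ge u_j$.

On this event let $\Pi$ be as in \eqref{eq:nys}. We may assume $R_{jj}>0$, since
otherwise there is nothing to prove. Replace $x_i$ by either of the vectors
\[
\Pi x_i\pm\sqrt{R_{ii}/R_{jj}}\,(I-\Pi)x_j .
\]
Both have the same norm as $x_i$ and the same inner product with every $x_s$,
$s\in S$. The two resulting Gram matrices are therefore completions of $G$.
Their $(i,j)$ entries differ by $2\sqrt{R_{ii}R_{jj}}$.
\end{proof}

Thus, for every SPSD matrix and up to the tolerance, the quantity
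$q\sqrt{\lambda_i^*\lambda_j^*}$ is an achievable error for all entries when
$p\gg q\log^2n$, and a lower bound on the ambiguity of most entries when
$p\ll q$. Two examples address the remaining factors in Theorem~\ref{thm:main}.

\subsubsection*{The leading constant}
Let $V\in\Rset^{(n-2)\times k}$ have orthonormal columns and low coherence. Let
$G^\pm$ be block diagonal with blocks $3VV^\top$ and
$\big(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\big)$. Then
$\norm{G^\pm-G^\pm_k}_{\max}=1$, and the two matrices differ in a single pair of
entries, by $2$. On one of them, any estimator has maximum error at least $1$
with probability at least $(1-p)/2$. So the factor $1+\eps$ in the first bound
of Corollary~\ref{cor:coh} cannot be replaced by a number below $1$.

\subsubsection*{The sampling rate}
We adapt the block example of \citet{CT10}. Let $1/q\ge2$ be an integer dividing
$n$, and let $G$ be block diagonal with blocks $zz^\top$ for independent uniform
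sign vectors $z$ of length $1/q$. Then $\gamma I$ is $q$-admissible for every
$\gamma>0$. If no off-diagonal entry of row $i$ is revealed inside its block,
the sign of $i$ relative to that block cannot be inferred. For
$p\le\min(\frac12,\frac14q\log n)$, the expected number of such rows is
$n(1-p)^{1/q-1}\ge\sqrt n$, and by Chebyshev's inequality one exists with
probability tending to one. For fixed $\eps$, the rate \eqref{eq:rate} is
therefore within one factor of $\log n$ of optimal.

\section{Conclusion and future work}
The connection between matrix completion and the \nys\ method, established by
\citet{TR10} for incoherent low-rank matrices, extends to all SPSD matrices. The
least admissible ridge takes over the roles of both rank and coherence. It gives
upper and lower bounds on the accuracy that random entries provide, and it can
be estimated from those entries in the sense of \eqref{eq:main}.

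Several questions remain. Our sampling rate has one more logarithm than the
lower bound and than the optimal results for exactly low-rank incoherent
matrices, and we have not optimized its dependence on $\eps$. We do not prove a
relative-error bound in the Frobenius norm, and the argument uses both
positivity and knowledge of the diagonal. Lastly, our estimator solves convex
programs over $n\times n$ matrices. It would be valuable to obtain the same
accuracy with the running time of the \nys\ method.

\end{document}
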